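# A Gilbert–Varshamov bound for all generalized Lee distances at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lee distances of a free code over $\mathbb Z/p^s\mathbb Z$ are, up to scaling, the minimum Lee distances of its reductions modulo $p,\dots,p^s$. We ask whether they can all be large simultaneously, with no loss as $s$ grows. Fix $p$, keep the rate bounded away from $0$ and $1$, and let the length $n$ be large. We show that a single $p$-adic code has Lee distance at least $d_j$ modulo $p^j$ for every $j\ge1$, under two conditions. The first is $d_{j+1}\le pd_j$, which the distances of any such code satisfy. The second is the Gilbert–Varshamov condition for each $d_j$, relaxed by a factor proportional to $n$. If the $d_j$ are also within a constant factor of the Gilbert–Varshamov distances, we determine the exponential rate at which the density of these codes decays in $s$, up to an error exponentially small in $n$. For arbitrary prime, length and rank, we prove existence with the second condition instead tightened by a factor $100n^3$.

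## 1. Introduction

A code $\mathcal C$ over $\mathbb Z/p^s\mathbb Z$ with the metric of Lee [9] has a natural chain of subcodes, the filtration $\mathcal C_i=\mathcal C\cap\langle p^i\rangle$. Bariffi and Weger [2] proposed to view the minimum distances of these subcodes as *generalized Lee distances*, and derived Singleton-like bounds from them. For generalized Hamming weights, an MDS code is optimal at every index at once. This suggests the following question. *Can all generalized Lee distances of one code be as large as the Gilbert–Varshamov (GV) bound promises for each separately, however long the filtration is?*

For free codes the question concerns the reductions modulo $p,p^2,\dots$, which we call *levels*. In the limit it concerns the $p$-adic codes of Calderbank and Sloane [5], who asked how the Lee distance of a lifted BCH code varies with the modulus.

Much is known about a single level. In the Hamming metric, Jiang and Vardy [8] improved the GV bound by a factor of order $n$ using nonlinear codes. For linear codes, this factor was obtained at rate $1/2$ in [6]. A factor $\sqrt n$ for general rates follows from the limit law in [7], and the factor $n$ was recently reached by Yuan and Zhu [17] and by Saglam [12]. The analogous gain for lattice packings is due to Schmidt [13]. Random codes over a fixed chain ring are compared with the asymptotic GV bound in [4].

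The situation for many levels is different. A union bound handles finitely many levels, as in the construction of nested lattices in [10], but it loses a factor $s$. Infinitely many levels lead to badly approximable linear forms, real [14] or $p$-adic [1]. The dimension estimates in [3, 15] treat real forms in a fixed number of variables as the approximation constant tends to zero. Our question needs a constant at least as large as the GV bound, in high dimension.

Let $V_j(d)$ be the number of vectors in $(\mathbb Z/p^j\mathbb Z)^n$ of Lee weight less than $d$. For a rank $k$ and target distances with $d_{j+1}\le pd_j$, put
$$\alpha_j=V_j(d_j)\,p^{-(n-k)j}.$$
The GV condition at level $j$ is $\alpha_j\le1$.

Our main result, Theorem 13, holds for fixed $p$, rates in $[\varepsilon,1-\varepsilon]$ and large $n$. It gives a constant $\gamma>0$ such that one $p$-adic code reaches all the targets whenever $\alpha_j\le\gamma n$ for all $j$. If the targets are within a constant factor of the GV distances, it also shows that the proportion $P_s$ of free codes over $\mathbb Z/p^s\mathbb Z$ that reach them satisfies
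$$\Big|\log P_s+\frac12\sum_{j=1}^s\alpha_j\Big|\le n^3+se^{-\gamma n}\qquad\text{for every } s .$$
Thus, to this accuracy, the generalized Lee distances of a random free code behave like independent random variables. To our knowledge, the existence statement is new even with $1$ in place of $\gamma n$.

The proof reveals a parity-check matrix one $p$-adic digit at a time. We condition on success at all earlier levels, in the spirit of the local lemma argument of Peres and Schlag [11]. For the last digit we use inclusion–exclusion over linearly independent sets, an idea of Schmidt [13] that is close to the arguments of [12, 17]. The additional work lies in controlling the conditioning. Its cost grows exponentially with the number of levels, and we offset it by a variance bound that decays faster.

Section 2 sets up the notation. Section 3 proves a weaker bound that holds for all parameters. Section 4 collects estimates for Lee balls, and Section 5 proves the main theorem. We compare the bounds in Section 6 and conclude in Section 7.

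## 2. Preliminaries

Throughout, $p$ is a prime and $1\le k<n$. We write $r=n-k$, $R=k/n$ and $\rho=r/n$. The $\ell_1$-norm of $x\in\mathbb R^n$ is $|x|$. The Lee weight of a vector modulo $p^j$ is the least norm of an integer representative, and $\mathrm d_{\mathsf L}$ denotes the minimum Lee distance. An integer vector is *unimodular* if it is nonzero modulo $p$.

### 2.1. Filtrations and Profiles

A *$p$-adic code* of rank $k$ is the kernel in $\mathbb Z_p^n$ of a matrix $H\in\mathbb Z_p^{r\times n}$ that has rank $r$ modulo $p$. Free codes over $\mathbb Z/p^s\mathbb Z$ are described in the same way. In both cases $\mathcal C^{(j)}$ denotes the reduction modulo $p^j$.

If $\mathcal C$ is free over $\mathbb Z/p^s\mathbb Z$, then $\mathcal C_{s-j}=p^{s-j}\mathcal C$. The generalized Lee distances of [2] are therefore
$$\mathrm d_{\mathsf L}^{\,s-j+1}(\mathcal C)=\mathrm d_{\mathsf L}(\mathcal C_{s-j})=p^{s-j}\,\mathrm d_{\mathsf L}(\mathcal C^{(j)}),\qquad 1\le j\le s. \tag{2.1}$$
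Since the filtration is a chain, $\mathrm d_{\mathsf L}(\mathcal C^{(j+1)})\le p\,\mathrm d_{\mathsf L}(\mathcal C^{(j)})$.

**Definition 1.** A *profile* is a sequence $(d_j)_{j\ge1}$ of positive reals with $d_{j+1}\le pd_j$. Its *loads* are $\alpha_j=V_j(d_j)p^{-rj}$. A code *attains* the profile if $\mathrm d_{\mathsf L}(\mathcal C^{(j)})\ge d_j$ at each of its levels. We let $P_s$ be the proportion of free codes of rank $k$ in $(\mathbb Z/p^s\mathbb Z)^n$ that attain it.

**Example 2.** The condition $d_{j+1}\le pd_j$ cannot be dropped from our main theorem. The average Lee weight in $\mathbb Z/9\mathbb Z$ is $20/9$. Hence, for a small fixed rate and large $n$, the target $d_2=2.1n$ has load less than $1$. But the Plotkin bound over $\mathbb F_3$ gives $\mathrm d_{\mathsf L}(\mathcal C^{(2)})\le3\,\mathrm d_{\mathsf L}(\mathcal C^{(1)})\le(2+o(1))n$.

### 2.2. Random Parity-Check Matrices

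Let $H$ be uniform in $\mathbb Z_p^{r\times n}$, and let $\mathcal F_i$ be the $\sigma$-algebra generated by $H\bmod p^i$. We say that $H$ has *full rank* if it has rank $r$ modulo $p$. This fails with probability less than $p^{-k}$. Put
$$\Lambda_i=\{x\in\mathbb Z^n: Hx\equiv0 \bmod p^i\},\qquad\text{so that}\qquad \mathcal C^{(i)}=\Lambda_i/p^i\mathbb Z^n .$$

We use two facts about vectors $x_1,\dots,x_\ell\in\mathbb Z^n$ that are linearly independent modulo $p$.

**(F1)** Given $\mathcal F_i$, the vectors $Hx_1,\dots,Hx_\ell$ are independent, and each is uniform in its residue class modulo $p^i$. This holds because the $x_t$ extend to a basis of $\mathbb Z_p^n$.

**(F2)** Given $y\in\mathbb Z^n$ and a cap $m\ge1$, write $y=\sum_t a_tx_t+p^vu$ with $u\in\mathbb Z^n$, integers $0\le a_t<p^v$, and $v\le m$ as large as possible. If $v<m$, then $x_1,\dots,x_\ell,u$ are independent modulo $p$, by maximality.

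Let $B_j$ be the set of integer vectors $x\in(-p^j/2,p^j/2]^n$ with $|x|<d_j$. Let $S_j$ consist of the unimodular vectors of $B_j$, keeping one from each class $\{x,-x\}$ modulo $p^j$. Define
$$\lambda_j=p^{-rj}|S_j|\le\alpha_j,\qquad M_{h,j}=p^{-r(j-h)}|S_j\cap\Lambda_h|,\qquad A_j=\{S_j\cap\Lambda_j=\emptyset\}.$$
By (F1), $(M_{h,j})_{0\le h\le j}$ is a martingale starting at $\lambda_j$.

**Lemma 3.** *A matrix $H$ of full rank defines a code attaining the profile at levels $1,\dots,s$ if and only if $A_1,\dots,A_s$ hold. Moreover, $P_s=\mathbb P(A_1\cap\dots\cap A_s\mid\text{full rank})$.*

*Proof.* The event $A_j$ says that all unimodular words of $\mathcal C^{(j)}$ have weight at least $d_j$. Any other nonzero word is $p$ times a nonzero word of $\mathcal C^{(j-1)}$, so by induction its weight is at least $pd_{j-1}\ge d_j$. The last claim holds because all free codes of rank $k$ have equally many parity-check matrices. ∎

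## 3. A Bound for All Parameters

We first remove the dependence on $s$ by the method of conditional expectations. We use Minkowski's second theorem: the successive $\ell_1$-minima of a lattice $\Lambda\subset\mathbb R^n$ satisfy $\sigma_1\cdots\sigma_n\le n!\det\Lambda$.

**Theorem 4.** *Let $p$ be any prime and $1\le k<n$. Every profile with*
$$V_j(d_j)\le1+\frac{p^{rj}}{100n^3}\qquad\text{for all } j$$
*is attained by a $p$-adic code of rank $k$.*

*Proof.* Put $\eta=1/(100n^3)$ and $m=5n^3$. Let $\hat d_j\ge d_j$ be the largest integer with $V_j(\hat d_j)\le1+\eta p^{rj}$. From $(3\hat d_j)^n\ge V_j(\hat d_j+1)>\eta p^{rj}$ we get $\hat d_j\ge\theta p^{\rho j}$, where $\theta=\eta^{1/n}/3$.

In this proof we define $S_j$, $M_{h,j}$ and $A_j$ using $\hat d_j$. By Lemma 3, it suffices to find $H$ of full rank satisfying every $A_j$. Let
$$\Phi_h=\sum_{t=0}^m(1+1/m)^tM_{h,h+t}.$$
The inequality $\Phi_h<1$ implies $A_h$. We have $\mathbb E\Phi_1\le e(m+1)\eta<1/2$, so some $H\bmod p$ of full rank has $\Phi_1<1$.

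Suppose that $H\bmod p^h$ has been chosen with $\Phi_1,\dots,\Phi_h<1$. Lemma 3, applied to the profile $(\theta p^{\rho j})_j$, shows that $\Lambda_h$ has $\sigma_1\ge\theta p^{\rho h}$. Hence $\sigma_n\le n!\,\theta^{1-n}p^{\rho h}$. For $j=h+m+1$ this gives
$$\frac{\hat d_j}{\sigma_n}\ge\frac{2^{5n^2}}{100n^3\,3^n\,n!}\ge4n^2 .$$
The covering radii of $\Lambda_h$ and $\mathbb Z^n$ are thus at most $n\sigma_n/2\le\hat d_j/(8n)$. Also $\hat d_j\le p^j/2$, because $V_j(p^j/2)\ge(p^j-n)^n/n!>1+\eta p^{rj}$. Comparing the lattice point counts with volumes of $\ell_1$-balls, we obtain
$$M_{h,j}\le\frac12\Big(\frac{8n+1}{8n-1}\Big)^np^{-rj}V_j(\hat d_j)\le2\eta .$$
The martingale property now gives
$$\mathbb E[\Phi_{h+1}\mid\mathcal F_h]\le\frac m{m+1}\Phi_h+2e\eta<1 .$$
So the next digit of $H$ can be chosen with $\Phi_{h+1}<1$. ∎

## 4. Lee Balls and Residue Classes

In Sections 4 and 5 we fix $p$, $\varepsilon\in(0,1/2]$ and $\kappa\in(0,1]$. We assume that $\varepsilon\le R\le1-\varepsilon$ and that $n$ is large. The letter $c$ denotes positive constants that depend only on $p,\varepsilon,\kappa$ and may change from line to line. In particular, they never depend on the level.

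For $z\in\mathbb R^n$ and $y,\beta>0$, at most $e^{\beta yn}(1+2/\beta)^n$ integer vectors satisfy $|x-z|\le yn$. Taking $\beta=1/y$ or $\beta=1/\sqrt y$ gives
$$\#\{x\in\mathbb Z^n:|x-z|\le yn\}\le\psi(y)^n,\qquad\psi(y)=\min\{e(1+2y),\,e^{3\sqrt y}\}. \tag{4.1}$$

**Lemma 5.**

1. *There is $\kappa_0=\kappa_0(\varepsilon)\in(0,1]$ with $V_j(\kappa_0np^{\rho j})\le2^{-\varepsilon n/2}p^{rj}$ for all $j$.*
2. *Let $0<\eta<1$. If $n$ and $j$ exceed constants depending only on $p,\varepsilon,\eta$, then*
$$V_j\Big(\frac{1-\eta}{2e}np^{\rho j}\Big)\le p^{rj}\qquad\text{and}\qquad V_j\Big(\frac{1+\eta}{2e}np^{\rho j}\Big)>np^{rj}.$$

*Proof.* For (1), apply (4.1), using the first expression for $\psi$ if $p^{\rho j}\ge4e$ and the second if $2^\varepsilon\le p^{\rho j}<4e$. The first expression also gives the first inequality in (2).

A two-sided exponential density with mean absolute value $a$ has entropy $\log(2ea)$. By truncation, there is a density on some interval $[-A,A]$ with positive entropy and mean absolute value below $(1+\eta/2)/(2e)$. By the law of large numbers, the set
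$$\Omega=\{x\in[-A,A]^n:|x|\le(1+\eta/2)n/(2e)\}$$
has volume greater than $n$. For large $j$, the set $p^{\rho j}\Omega$ injects into $\mathbb R^n/p^j\mathbb Z^n$. Rounding to integers increases norms by at most $n/2<\eta np^{\rho j}/(4e)$. This proves the second inequality. ∎

We now fix a profile with
$$d_j\ge\kappa np^{\rho j}\quad\text{and}\quad\alpha_j\le n\qquad\text{for all } j, \tag{4.2}$$
and we let $w_0$ be the least integer with
$$p^{\varepsilon w_0}\ge100p/\kappa^2. \tag{4.3}$$
Let $N_{h,j}$ be the largest number of vectors of $B_j$ in one residue class modulo $p^h$. Let $Q_{h,j}$ be the number of pairs in $B_j^2$ that are congruent modulo $p^h$. The *additive energy* $\operatorname{En}(W)$ of a finite subset $W$ of an abelian group is the number of solutions of $x_1+x_2=x_3+x_4$ in $W$.

**Lemma 6.** *There are constants $J\ge2w_0$ and $c_0>0$ such that the following hold.*

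1. *If $j>J$, then $d_j\le np^{\rho j}$, and $N_{h,j}\le p^{r(j-h)}e^{-c_0n\min(h,j-h)}$ for $1\le h<j$.*
2. *For all $1\le h<j$, we have $Q_{h,j}\le p^{r(2j-h)}e^{-c_0n\min(h,j-h)}$.*
3. *If $j\le J$, then $\operatorname{En}(B_j)\le e^{-c_0n}p^{3rj}$ in $(\mathbb Z/p^j\mathbb Z)^n$.*

*Proof.* Write $t=j-h$.

*Large levels.* Apply Lemma 5(2) with $1+\eta\le p^{\varepsilon/2}$. For large $j$ it gives $d_j\le np^{\rho j}$ and
$$y:=\frac{d_j}{np^h}\le\frac{1+\eta}{2e}p^{\rho t-Rh}.$$
By (4.1),
$$N_{h,j}^{1/n}p^{-\rho t}\le\psi(y)p^{-\rho t}\le ep^{-\varepsilon t}+p^{-\varepsilon h/2}.$$
This is at most $p^{-\varepsilon\min(h,t)/4}$ once $ep^{-3\varepsilon t/4}+p^{-\varepsilon/4}\le1$. For the finitely many other values of $t$, we have $y\to0$ as $j\to\infty$, so $\psi(y)p^{-\rho t}\le p^{-\varepsilon t/2}$ for large $j$. This fixes $J$ and proves (1). Since $Q_{h,j}\le|B_j|N_{h,j}$, it also proves (2) for $j>J$.

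*Small levels.* Let $j\le J$. The quantities below depend continuously on $\rho\in[\varepsilon,1-\varepsilon]$, so all estimates are uniform.

Choose $\beta_j>0$ such that the distribution $\mu_j(x)=e^{-\beta_j\operatorname{wt}_{\mathsf L}(x)}/\theta_j$ on $\mathbb Z/p^j\mathbb Z$ has entropy $\rho j\log p$. Let $\delta_j$ be its mean weight, so that $e^{\beta_j\delta_j}\theta_j=p^{\rho j}$. Then $d_j\le(\delta_j+o(1))n$. Otherwise $B_j$ would contain the typical vectors for a slightly smaller $\beta_j$, contradicting $\alpha_j\le n$. Hence
$$e^{\beta_jd_j}\theta_j^n\le p^{rj}e^{o(n)}. \tag{4.4}$$

Every $x\in B_j$ thus has $\mu_j^{\otimes n}(x)\ge p^{-rj}e^{-o(n)}$, and so
$$\operatorname{En}(B_j)\le p^{3rj}e^{o(n)}\,\Gamma^n,\qquad\Gamma=\sum_{x_1+x_2=x_3+x_4}\ \prod_{l=1}^4\mu_j(x_l)^{3/4}.$$
By the inequality of arithmetic and geometric means, each summand is at most $\frac14\sum_l\prod_{l'\ne l}\mu_j(x_{l'})$. These upper bounds add up to $1$. Since $\mu_j$ is not uniform, one of the inequalities is strict. Hence $\Gamma<1$, which proves (3).

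For (2), let $\beta=\beta_t/p^h$. For $z\in\mathbb Z/p^h\mathbb Z$ put $\phi(z)=\sum_{x\equiv z}e^{-\beta\operatorname{wt}_{\mathsf L}(x)}$, where $x$ runs over $\mathbb Z/p^j\mathbb Z$. Then $\phi(0)=\theta_t$.

We claim that $\phi(z)<\phi(0)$ for $z\ne0$. Twice the Lee distance embeds isometrically in a Hamming cube, because every even cycle does. So the matrix $(e^{-\beta\operatorname{wt}_{\mathsf L}(x-y)})_{x,y}$ is a principal submatrix of a tensor power of a positive definite $2\times2$ matrix. Evaluate its quadratic form on the difference of the indicator functions of the classes $0$ and $z$. The result is $2p^t(\phi(0)-\phi(z))$, which must be positive.

The profile condition gives $\beta d_j\le\beta_td_t$. By (4.4) at level $t$, the class $(z_1,\dots,z_n)$ modulo $p^h$ contains at most
$$e^{\beta d_j}\prod_l\phi(z_l)\le p^{rt}e^{o(n)}\prod_l\frac{\phi(z_l)}{\phi(0)}$$
vectors of $B_j$. Choose a constant $\xi>0$ such that at most $p^{rh/2}$ classes have fewer than $\xi n$ nonzero coordinates. These classes contribute at most $p^{rh/2+2rt}e^{o(n)}$ to $Q_{h,j}$. The others contribute at most $|B_j|p^{rt}e^{-cn}$. Both terms are at most $e^{-cn}p^{r(2j-h)}$. ∎

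At very high levels the ball is evenly distributed. Let $j\ge n^2$, so that $d_j<p^j/2$. Let $d\in\{d_j,d_j/2\}$ and $0\le h\le\varepsilon j/2$. Then $np^h/d\le2\kappa^{-1}p^{-\varepsilon j/2}$. Comparing with cubes of side $p^h$, we see that each residue class modulo $p^h$ contains
$$(1+O(p^{-n}))\,p^{-hn}\frac{(2d)^n}{n!} \tag{4.5}$$
vectors of norm less than $d$. In particular,
$$\lambda_j=(1+O(p^{-n}))\,\alpha_j/2\qquad(j\ge n^2). \tag{4.6}$$

## 5. A Linear Gain at Every Level

We keep the assumptions of Section 4 and suppose in addition that $\alpha_j\le\gamma n$ for all $j$. The constant $\gamma\le1/2$ is small in terms of $p,\varepsilon,\kappa$, and no constant $c$ depends on it. Put $K=e^{4\gamma n}$.

### 5.1. Concentration under Conditioning

For $z\in\mathbb F_p^n$ and $0\le h\le j$, let
$$Y_{h,j}(z)=p^{-r(j-h)}\#\{x\in S_j\cap\Lambda_h:x\equiv z\bmod p\}.$$
We regard $X_{h,j}=(M_{h,j}-\lambda_j,\,Y_{h,j})$ as a real vector with Euclidean norm $\|\cdot\|$. We omit the index $j$ when it is fixed.

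Let $\Pi_{i,v}$ be the number of pairs in $(S_j\cap\Lambda_i)^2$ that are congruent modulo $p^v\Lambda_i$. For $p\nmid a$ and $z\in\Lambda_i$, the Cauchy–Schwarz inequality gives
$$\#\{(x,y)\in(S_j\cap\Lambda_i)^2:y\equiv ax+z\bmod p^v\Lambda_i\}\le\Pi_{i,v}. \tag{5.1}$$

**Lemma 7.** *For $0\le i<h\le j$ and $m=h-i$,*
$$\mathbb E\big[\|X_h-X_{h-1}\|^2\mid\mathcal F_i\big]\le2p^m\,p^{-r(2j-h-i)}\,\Pi_{i,m}.$$

*Proof.* We condition on $\mathcal F_i$ throughout. Let $\chi(x)=\mathbf 1_{x\in\Lambda_h}-p^{-r}\mathbf 1_{x\in\Lambda_{h-1}}$. The left side equals
$$p^{-2r(j-h)}\sum_{x,y\in S_j\cap\Lambda_i}(1+\mathbf 1_{x\equiv y\bmod p})\,\mathbb E[\chi(x)\chi(y)].$$
Write $y=ax+p^vu$ as in (F2), with cap $m$.

If $v<m$, then given $Hx$ the vector $Hy$ is uniform in a class modulo $p^{i+v}$. As $i+v\le h-1$, the conditional mean of $\chi(y)$ is zero, and the term vanishes.

If $v=m$, we use
$$\mathbb E[\chi(x)\chi(y)]=\mathbb P(x,y\in\Lambda_h)-p^{-2r}\,\mathbb P(x,y\in\Lambda_{h-1}).$$
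The first probability is at most $p^{-rm}$, and it is zero unless $u\in\Lambda_i$. By (5.1), at most $p^m\Pi_{i,m}$ pairs have $v=m$ and $u\in\Lambda_i$. ∎

Let $T_h\in\mathcal F_h$ be the event that
$$\|X_{h,j}-X_{h-1,j}\|\le e^{-c_0nh/4}\qquad\text{for all } j \text{ with } 2h/\varepsilon\le j<n^2 .$$
In $T_1$ we also require full rank. Lemma 7 with $i=0$, Lemma 6(2) and Markov's inequality give
$$\mathbb P(T_h\text{ fails})\le e^{-cnh}. \tag{5.2}$$

**Definition 8.** A *regular history* for level $j$ is a chain of events $G_0\supseteq\dots\supseteq G_{j-1}$, with $G_0$ the whole space and $G_h\in\mathcal F_h$, such that for $1\le h<j$:

1. $\mathbb P(G_h\mid G_{h-1})\ge K^{-1}$;
2. on $G_h$, the matrix $H$ has full rank and $\mathrm d_{\mathsf L}(\mathcal C^{(h)})\ge\kappa np^{\rho h}$;
3. if $j<n^2$, then $G_h\subseteq T_h$.

Until the end of Section 5.3 we fix $j$ and a regular history, and we write $\mathbb E_g=\mathbb E[\,\cdot\mid G_g]$. By the first condition, every random variable $Z\ge0$ satisfies
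$$\mathbb E_gZ\le K^{g-i}\,\mathbb E_iZ\qquad(i\le g<j). \tag{5.3}$$

The second condition gives a separation property.

**(S)** Let $j>J$ and $1\le i<h\le j$, with $m=h-i\ge w_0\max(j-h,1)$. On $G_i$, every vector of $p^m\Lambda_i$ of norm at most $4d_j$ lies in $p^h\mathbb Z^n$.

Indeed, Lemma 6(1) and (4.3) give $4d_j/p^m\le4np^{\rho i}p^{\rho(j-h)-Rm}<\kappa np^{\rho i}$.

Put $w=w_0$ if $j>J$, and $w=j$ otherwise. In both cases $w\le J$.

**Lemma 9.** *If $0\le h<j$ and $\min(h,j-w)\le g<j$, then $\mathbb E_g\|X_h\|^2\le e^{-cn}$. For $j\ge n^2$, this remains true if $d_j$ is replaced by $d_j/2$ in the definition of $S_j$, and hence of $\lambda_j$ and $X_h$.*

*Proof.* Let $h_0=\lfloor\varepsilon j/2\rfloor$ if $j>J$, and $h_0=0$ otherwise. Then $h_0\le j-w$.

We first show that $\|X_h\|\le e^{-cn}$ on $G_h$ for $h\le h_0$. For $h=0$ we have $\|X_0\|^2\le p^{-2rj}Q_{1,j}$. This is at most $e^{-cn}$ by Lemma 6(2) if $j\ge2$, and at most $np^{-r}$ if $j=1$. Now let $h\ge1$.

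* If $j<n^2$, we add the bounds given by $T_1,\dots,T_h$.
* If $j\ge n^2$, we use that $\Lambda_h$ consists of $p^{k(h-1)}$ classes modulo $p^h$ above each of the $p^k$ words of $\mathcal C^{(1)}$. By (4.5), $M_h=(1+O(p^{-k}))\lambda_j$ and $\max_zY_h(z)=O(np^{-k})$. This suffices, since $\|Y_h\|^2\le M_h\max_zY_h(z)$.

For $h>h_0$ we use induction. Put $t=j-h$ and $i=\max(0,h-wt)$. Then $h-i\le wt$ and $\min(h,t)\ge ct$. If $i\ge1$, then $j>J$, and (S) gives $\Pi_{i,h-i}\le|S_j\cap\Lambda_i|\,N_{h,j}$ on $G_i$. If $i=0$, then $\Pi_{0,h}\le Q_{h,j}$. In both cases Lemmas 6 and 7 show that, on $G_i$,
$$\mathbb E\big[\|X_h-X_{h-1}\|^2\mid\mathcal F_i\big]\le2p^{wt}(1+M_i)\,e^{-cnt}.$$
From the induction hypothesis we use only that $\mathbb E_iM_i\le n+1$, so the constants do not deteriorate. For $i\le g<j$ and small $\gamma$, (5.3) now gives
$$\mathbb E_g\|X_h-X_{h-1}\|^2\le K^{(w+1)t}\cdot2p^{wt}(n+2)\,e^{-cnt}\le e^{-cnt/2}.$$

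We always have $i\le\min(h,j-w)$. So for $g$ as in the statement, this estimate applies to every increment between $h_0$ and $h$, and $G_g\subseteq G_{h_0}$. The triangle inequality in $L^2$ bounds $(\mathbb E_g\|X_h\|^2)^{1/2}$ by $e^{-cn}+\sum_{t\ge1}e^{-cnt/4}$.

For $j\ge n^2$ the argument used only (4.5) and upper bounds on class sizes, which also hold for the radius $d_j/2$. ∎

### 5.2. Linear Dependencies among Short Codewords

From now on put
$$i=j-w,\qquad q=p^w,\qquad L=\Lambda_i,\qquad W=S_j\cap L,\qquad\mathcal E=\{M_i\le\lambda_j+1\}.$$
Thus $q$ is bounded by a constant and $|W|=q^rM_i$.

Let $1\le v<w$. Given $\mathcal F_i$, a pair counted by $\Pi_{i,v}$ lies in $\Lambda_{i+v}$ with probability $p^{-rv}$. It then contributes $p^{-2r(w-v)}$ to $\|Y_{i+v}\|^2$. By Lemma 9,
$$\Delta:=\sum_{v=1}^{w-1}p^{-r(2w-v)}\Pi_{i,v}\qquad\text{satisfies}\qquad\mathbb E_i\Delta\le e^{-cn}. \tag{5.4}$$

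We need the Balog–Szemerédi–Gowers theorem combined with Plünnecke's inequality [16], in the following form. There is an absolute constant $C$ such that, if $\operatorname{En}(W)\ge|W|^3/D$ with $D\ge2$, then some $W'\subseteq W$ with $|W'|\ge D^{-C}|W|$ has $\ell$-fold sumset of size at most $D^{C\ell}|W'|$ for every $\ell\ge1$.

**Lemma 10.** *On $G_i\cap\mathcal E$, the set $W$ injects into $L/qL$, and its image has additive energy at most $e^{-cn}q^{3r}$.*

*Proof.* For $j\le J$ we have $L/qL=(\mathbb Z/p^j\mathbb Z)^n$, and Lemma 6(3) applies.

Let $j>J$. By (S) with $h=j$, the set $W$ injects into $L/qL$ and has the same energy there as in $(\mathbb Z/p^j\mathbb Z)^n$. We work in the latter group. Suppose that $\operatorname{En}(W)>e^{-\delta n}q^{3r}$, and put $D=n^3e^{\delta n}$. Then $|W|\ge q^r/D$. Since $|W|\le nq^r$, we also have $\operatorname{En}(W)\ge|W|^3/D$. Take $W'$ as above.

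The map $(x,y)\mapsto x+qy$ sends $W'\times W'$ into the $(q+1)$-fold sumset of $W'$. If $x+qy\equiv x'+qy'\bmod p^j$, then $x-x'\in qL$. Hence $x=x'$ and $y\equiv y'\bmod p^i$. The fibres therefore have size at most $N_{i,j}\le e^{-c_0n}q^r$, and
$$D^{-C-1}q^r\le|W'|\le D^{C(q+1)}e^{-c_0n}q^r .$$
This is impossible if $\delta$ is a small enough constant. ∎

Let $a_1,a_2$ be prime to $p$ and let $z\in L$. By the Cauchy–Schwarz inequality, on $G_i\cap\mathcal E$,
$$\#\{(x_1,x_2,y)\in W^3:y\equiv a_1x_1+a_2x_2+z\bmod qL\}\le\big(|W|\operatorname{En}(W)\big)^{1/2}\le e^{-cn}q^{2r}. \tag{5.5}$$

We count two kinds of dependencies in $S_j\cap\Lambda_j$:

* $Z$ is the number of pairs $(I,y)$, where $I\subseteq S_j\cap\Lambda_j$ is independent modulo $p$ and $y\in S_j\cap\Lambda_j$ is, modulo $p$, a combination of $I$ with at least two nonzero coefficients.
* $Z'$ is the number of ordered pairs of distinct vectors of $S_j\cap\Lambda_j$ that are proportional modulo $p$.

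**Lemma 11.** *We have $\mathbb E_i[\mathbf 1_{\mathcal E}Z]\le e^{-cn}$. If $j\ge n^2$, then also $\mathbb E_iZ'\le e^{-cn}$.*

*Proof.* Condition on $\mathcal F_i$. Consider a candidate for $Z$, consisting of $I=\{x_1,\dots,x_\ell\}\subseteq W$ and $y\in W$. Write $y=\sum_ta_tx_t+p^vu$ as in (F2), with cap $w$. Then $v\ge1$, and at least two coefficients are prime to $p$.

All the vectors lie in $\Lambda_j$ exactly when $I\subseteq\Lambda_j$ and $u\in\Lambda_{j-v}$. This requires $u\in L$, and then it has probability $q^{-r\ell}p^{-r(w-v)}$ by (F1).

For each $v$ there are at most $q^\ell$ choices of coefficients. Fix one. The number of ordered tuples $(x_1,\dots,x_\ell,y)$ with $u\in L$ is at most $|W|^{\ell-1}\Pi_{i,v}$ if $v<w$, by (5.1). It is at most $|W|^{\ell-2}e^{-cn}q^{2r}$ if $v=w$, by (5.5). So on $G_i\cap\mathcal E$,
$$\mathbb E[Z\mid\mathcal F_i]\le\sum_{\ell\ge2}\frac{q^\ell}{\ell!}\big(M_i^{\ell-1}\Delta+M_i^{\ell-2}e^{-cn}\big)\le q^2e^{q(\gamma n+1)}(\Delta+e^{-cn}).$$
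For small $\gamma$, the first claim follows from (5.4).

Now let $j\ge n^2$. The same computation with $\ell=1$ gives
$$\mathbb E[Z'\mid\mathcal F_i]\le q\Delta+q^{-r}\sum_{a\in(\mathbb Z/q\mathbb Z)^\times}U_a,$$
where $U_a$ counts the pairs of distinct $x,y\in W$ with $y\equiv ax\bmod qL$. We work on $G_i$. By (S) and the choice of $S_j$, we have $U_{\pm1}=0$.

Let $a\not\equiv\pm1$. Take a shortest nonzero vector $(b,b')$, in the maximum norm, of the planar lattice defined by $b'\equiv ab\bmod q$. Its norm $\tau$ satisfies $2\le\tau\le\sqrt q$. Since $U_a=U_{a^{-1}}$, we may assume that $|b|=\tau$. Write $b'=ab-mq$. By minimality, $\gcd(b,m)=1$.

To a pair $(x,y)$ counted by $U_a$ we attach
$$u=\frac{by-b'x}{q}=b\,\frac{y-ax}{q}+mx\in L,\qquad|u|<\frac{2\tau d_j}{q}.$$
The vector $u$ determines $x$ modulo $bL$, and $(u,x)$ determines $y$.

Put $\sigma=\kappa np^{\rho i}$. Since $p^i\ge\sigma$, every nonzero vector of $L$ has norm at least $\sigma$. Also $d_j/\sigma\le q^\rho/\kappa$. A $\sigma$-separated subset of a ball of radius $d$ has at most $(1+2d/\sigma)^n$ points. Counting first $u$ and then $x$, we get
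$$U_a^{1/n}\le\Big(1+\frac{4\tau q^{-R}}{\kappa}\Big)\Big(1+\frac{2q^\rho}{\kappa\tau}\Big)\le q^\rho\Big(\frac2{\kappa\tau}+\frac{13q^{-\varepsilon}}{\kappa^2}\Big).$$
If $\tau\ge8/\kappa$, this and (4.3) give $U_a\le2^{-n}q^r$.

If $\tau<8/\kappa$, then $|u|<16q^{-R}\sigma/\kappa^2<\sigma$. Hence $u=0$ and $x\in bL$. Thus $x/b$ is a unimodular vector of $L$ of norm less than $d_j/2$. By (4.5) and the last assertion of Lemma 9,
$$\mathbb E_iU_a\le2q^r\big(O(2^{-n}n)+e^{-cn}\big).$$
Together with (5.4), these bounds prove the second claim. ∎

### 5.3. Passing One More Level

**Proposition 12.** *For every regular history,*
$$\mathbb P(A_j\mid G_{j-1})\ge e^{-\lambda_j}-K^{-1}.$$
*If $j\ge n^2$, then also $\mathbb P(A_j\mid G_{j-1})\le e^{-\lambda_j}+K^{-1}$.*

*Proof.* Call $x,y\in S_j\cap\Lambda_{j-1}$ equivalent if $y\equiv ax\bmod p\Lambda_{j-1}$ for some $a$ prime to $p$. Equivalent vectors lie in $\Lambda_j$ together or not at all. Conversely, two vectors of $S_j\cap\Lambda_j$ that are proportional modulo $p$ are equivalent.

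Choose a set $W^*$ of representatives, depending only on $H\bmod p^{j-1}$, and put $M^*=p^{-r}|W^*|$. Then $A_j=\{W^*\cap\Lambda_j=\emptyset\}$. A class of size $\nu$ contains $\nu(\nu-1)\ge\nu-1$ ordered pairs of distinct vectors, so
$$0\le M_{j-1}-M^*\le\mathbb E[Z'\mid\mathcal F_{j-1}]. \tag{5.6}$$

Let $I$ run over the subsets of $W^*\cap\Lambda_j$ that are independent modulo $p$, including the empty set. We claim that
$$\Big|\mathbf 1_{A_j}-\sum_I(-1)^{|I|}\Big|\le Z .$$
This is clear on $A_j$. Otherwise fix $y\in W^*\cap\Lambda_j$, and cancel each $I\not\ni y$ against $I\cup\{y\}$ when the latter is independent. Each remaining $I$ omits $y$ and spans it modulo $p$. No other vector of $W^*\cap\Lambda_j$ is proportional to $y$, so $(I,y)$ is counted by $Z$. This proves the claim.

Given $\mathcal F_{j-1}$, an independent $\ell$-subset of $W^*$ lies in $\Lambda_j$ with probability $p^{-r\ell}$. A dependent ordered $\ell$-tuple from $W^*$ satisfies one of at most $p^\ell$ relations modulo $p$, each with at least two nonzero coefficients. By the Cauchy–Schwarz inequality, there are at most $p^\ell|W^*|^{\ell-2}p^{2r}\|Y_{j-1}\|^2$ such tuples. Comparing with the series for $e^{-M^*}$, we obtain
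$$\big|\mathbb P(A_j\mid\mathcal F_{j-1})-e^{-M^*}\big|\le\mathbb E[Z\mid\mathcal F_{j-1}]+p^2e^{pM^*}\|Y_{j-1}\|^2 .$$

We use this bound on $\mathcal E\cap\{M_{j-1}\le\lambda_j+1\}$. By Lemma 9, the complement of this event has probability at most $e^{-cn}$ given $G_{j-1}$. With (5.3) and Lemmas 9 and 11, we get
$$\big|\mathbb P(A_j\mid G_{j-1})-\mathbb E_{j-1}e^{-M^*}\big|\le\big(1+K^w+p^2e^{p(\gamma n+1)}\big)e^{-cn}.$$
Lemma 9 also gives $\mathbb E_{j-1}|M_{j-1}-\lambda_j|\le e^{-cn}$. As $M^*\le M_{j-1}$, the lower bound follows for small $\gamma$.

For $j\ge n^2$, (5.3), (5.6) and Lemma 11 give $\mathbb E_{j-1}(M_{j-1}-M^*)\le K^we^{-cn}$. This yields the upper bound. ∎

### 5.4. Existence and Density of Codes Attaining a Profile

**Theorem 13.** *Fix a prime $p$, $\varepsilon\in(0,1/2]$ and $\kappa>0$. There are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon\le k/n\le1-\varepsilon$, and let $(d_j)$ be a profile with*
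$$V_j(d_j)\le\gamma n\,p^{(n-k)j}\qquad\text{for all } j\ge1 .$$

1. *The profile is attained by a $p$-adic code of length $n$ and rank $k$.*
2. *If moreover $d_j\ge\kappa np^{(1-k/n)j}$ for all $j$, then for every $s\ge1$,*
$$\Big|\log P_s+\frac12\sum_{j=1}^s\alpha_j\Big|\le n^3+se^{-\gamma n}.$$

*Proof.* We may assume that $\kappa\le\kappa_0$. We begin with (2).

For the lower bound, let $G_j=\bigcap_{h\le j}(A_h\cap T_h)$. Suppose that $G_0,\dots,G_{j-1}$ is a regular history. By (5.2) and (5.3), the event $T_j$ fails given $G_{j-1}$ with probability at most $K^{j-1}e^{-cnj}\le K^{-1}$. Proposition 12 gives
$$\mathbb P(G_j\mid G_{j-1})\ge e^{-\lambda_j}-2K^{-1}\ge\exp(-\lambda_j-e^{-2\gamma n})\ge K^{-1}.$$
By Lemma 3, $G_0,\dots,G_j$ is then a regular history for level $j+1$. Induction yields
$$\log P_s\ge-\sum_{j\le s}\lambda_j-se^{-2\gamma n}.$$

For the upper bound, we weaken the first levels. For $h<n^2$, let $A_h'$ be the event that $\Lambda_h$ has no unimodular vector of norm less than $\kappa np^{\rho h}$. For $h\ge n^2$, let $A_h'=A_h$. Now let $G_j$ be the event that $H$ has full rank and $A_1',\dots,A_j'$ hold.

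Lemma 5(1) and a union bound give $\mathbb P(G_j)\ge1/2$ for $j<n^2$. Lemma 3, applied to the profile $(\kappa np^{\rho j})_j$, gives the second condition of Definition 8. So we have a regular history for level $n^2$. By the lower bound in Proposition 12 and induction, we have one for every later level. Since $P_s\le2\,\mathbb P(G_s)$, the upper bound in Proposition 12 yields
$$\log P_s\le\log2-\sum_{n^2\le j\le s}\lambda_j+se^{-2\gamma n}.$$
We now use (4.6) for $j\ge n^2$, and $0\le\lambda_j\le\alpha_j\le\gamma n$ for $j<n^2$. This proves (2).

For (1), replace $d_j$ by $\max(d_j,\kappa np^{\rho j})$. This is again a profile, and by Lemma 5(1) its loads are at most $\gamma n$. By (2), the sets of matrices $H$ of full rank satisfying $A_1,\dots,A_s$ are nonempty. They are compact and nested, so they have a common element. ∎

**Corollary 14.** *Let $p,\varepsilon,\gamma,n,k$ be as in Theorem 13 with $\kappa=\kappa_0$, and let $1\le\alpha\le\gamma n$. Let $\hat d_j$ be the largest integer with $V_j(\hat d_j)\le\alpha p^{rj}$, and put $d_j=\min_{i\le j}p^{j-i}\hat d_i$.*

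1. *The profile $(d_j)$ is attained by a $p$-adic code of rank $k$.*
2. *We have $d_j=\hat d_j$ for all $j\ge j_0$, where $j_0$ depends only on $p$ and $\varepsilon$.*
3. *We have $\limsup_{s\to\infty}|s^{-1}\log P_s+\alpha/2|\le e^{-\gamma n}$.*

*Proof.* Lemma 5(1) gives $\hat d_i\ge\kappa_0np^{\rho i}$ for all $i$. The same bound follows for $d_i$, so Theorem 13 applies and gives (1).

Apply Lemma 5(2) with $(1+\eta)/(1-\eta)\le p^\varepsilon$. It shows that $p^{j-i}\hat d_i\ge\hat d_j$ whenever $i<j$ both exceed a constant. For the remaining $i$, we have $p^{j-i}\hat d_i\ge\kappa_0p^{R(j-i)}np^{\rho j}\ge\hat d_j$ once $j$ exceeds a constant. This proves (2).

Finally, $V_j(d)\sim(2d)^n/n!$ for $d\in\{\hat d_j,\hat d_j+1\}$ as $j\to\infty$. Hence $\alpha_j\to\alpha$, and (3) follows from Theorem 13(2). ∎

## 6. Comparison of the Bounds

The table lists sufficient conditions for the existence of a linear code that reaches given targets.

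| Result | Levels | Condition | Range |
|---|---|---|---|
| Union bound | $1,\dots,s$ | $\sum_{j\le s}\alpha_j<1$ | all $p,n,k$ |
| [12, 17] | one, Hamming metric | load at most $cn$ | fixed field and relative distance, large $n$ |
| Theorem 4 | all | $\alpha_j\le p^{-rj}+1/(100n^3)$ | all $p,n,k$ |
| Theorem 13 | all | $\alpha_j\le\gamma n$ | fixed $p$, rate in $[\varepsilon,1-\varepsilon]$, large $n$ |

For equal loads, Theorem 13 improves on the union bound by a factor of order $ns$. For $p\in\{2,3\}$ the Lee and Hamming metrics agree at the first level. There the theorem recovers the order of the gain in [12, 17] at fixed rate, with a code that also lifts to every higher level.

By (2.1), Corollary 14 with $\alpha=1$ answers the question of the introduction in the range of Theorem 13. For every $s$ there is a free code whose generalized Lee distances all reach their GV values, with the possible exception of the $j_0$ subcodes closest to the socle. Example 2 shows that such exceptions can be unavoidable. These codes are sparse as $s\to\infty$. Up to an exponentially small error in the exponent, each further level costs a factor $e^{-1/2}$ in density, whatever the prime and the rate.

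For fixed $n$ and $k$, Theorem 4 has the right order in the modulus. Apply it to $d_j=\min_{i\le j}p^{j-i}\hat d_i$, with $\hat d_i$ as in its proof. This gives a $p$-adic code with
$$\liminf_{j\to\infty}\ p^{-\rho j}\,\mathrm d_{\mathsf L}(\mathcal C^{(j)})\ge\frac12\Big(\frac{n!}{100n^3}\Big)^{1/n}.$$
On the other hand, Minkowski's theorem gives $\mathrm d_{\mathsf L}(\mathcal C^{(j)})\le(n!)^{1/n}p^{\rho j}$ for every code, as soon as the right side is less than $p^j$. The two constants differ by a factor $2(100n^3)^{1/n}$, which tends to $2$ uniformly in $p$ and $k$.

## 7. Conclusions and Future Work

For a fixed prime, rates bounded away from $0$ and $1$, and large length, the GV bound holds at all levels of a profile simultaneously, with a factor of order $n$ to spare. For profiles of the GV order of magnitude, we also determined the exponential decay rate of the density of the codes attaining them, up to an error exponentially small in $n$.

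Our proofs do not give efficient constructions, and we do not claim that the factor $n$ is optimal. It remains open whether $\gamma$ can be chosen independently of $p$, and whether the loss $100n^3$ in Theorem 4 can be removed when the rank or the redundancy is bounded.
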